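# A Short Proof of the Meng–Yang Theorem on Exact Local Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng and Yang characterized, by a primal and a dual condition, the points at which a penalty function on $\Re^n$ has a local sharp minimum for some finite penalty parameter. They also showed that at such points the smallest penalty parameter is given by a gauge. We prove this theorem in full from the definitions, assuming only that the objective is differentiable at the point and that the penalty term is nonnegative and vanishes there. The proof extracts one convergent sequence of unit vectors, and uses no convexity, separation or subdifferential calculus. For twice continuously differentiable constraints, we then recover the known criteria for the $\ell_p$ penalty functions: for $p\in[\frac12,1]$ without constraint qualifications, and for $p\in[0,1]$ (resp. $p\in[0,\frac12]$) under the Guignard (resp. generalized Guignard) constraint qualification.

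**Keywords:** local sharp minimum · exact penalization · subderivative · regular subdifferential · smallest penalty parameter

**AMS Classification** 49J52 · 49J53 · 90C30

## 1 Introduction

A function $\psi$, finite at $\bar x$, has a *local sharp minimum* at $\bar x$ if there is some $\alpha>0$ such that

$$\psi(x)\ge\psi(\bar x)+\alpha\|x-\bar x\|\quad\text{for all } x \text{ near } \bar x.$$

This growth property was used by Cromme [3] and Polyak [15] to study the convergence of algorithms. Its descriptions by directional derivatives can be found in [1, 19, 21].

We are concerned with the nonlinear programming problem

$$\text{(NLP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\Re^n\mid g_i(x)\le0\ \ \forall i\in I,\ \ h_j(x)=0\ \ \forall j\in J\},$$

where $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,m+q\}$, and with its penalty functions

$$f(x)+\mu\phi(x),\qquad \mu>0, \tag{1}$$

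where $\phi:\Re^n\to[0,+\infty]$ vanishes exactly on $C$. The $\ell_p$ penalty function, $0\le p\le1$, corresponds to $\phi=S^p$, with $0^0:=0$ and

$$S(x):=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|. \tag{2}$$

A point $\bar x\in C$ is a local sharp minimum of (NLP) if $f$ satisfies the growth inequality above for all $x\in C$ near $\bar x$. Following [14], we call $\bar x$ an *exact local sharp minimum* of (1) if it is a local sharp minimum of $f+\mu\phi$ for some $\mu>0$. With $\inf\emptyset:=+\infty$, this means that the *smallest penalty parameter*

$$\mathrm{SPP}(f,\phi,\bar x):=\inf\{\mu>0\mid f+\mu\phi\text{ has a local sharp minimum at }\bar x\} \tag{3}$$

is finite.

First-order sufficient conditions for exactness were obtained by Howe [11], and for nonsmooth data by Rosenberg [17] and Ward [20]. Han and Mangasarian [9] related the penalty parameter to a norm of the multipliers; see also the survey [2]. For ordinary local minima, Dolgopolik [5, Theorem 2.3] expressed the least exact parameter through an upper limit of difference quotients. The sharp case was settled by Meng and Yang [14, Theorem 2.2]. Their main theorem, stated below as Theorem 2.1, equates exactness with a primal condition on the subderivative of $\phi$ and with a dual condition on its regular subdifferential. When these conditions hold, it also evaluates (3).

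The proof in [14] is the only earlier proof of the whole theorem that we know. Its substance lies in [14, Lemma 2.1], which links the primal and dual conditions through the polar cone of the epigraph of a positively homogeneous function. That lemma draws on five results from [16]:

- the closedness of the convex hull of a closed pointed cone (3.15);
- a formula for horizon cones (3.24);
- the description of tangent cones to convex sets (6.9);
- the bipolar theorem (6.21);
- the duality between pointedness and nonempty interior (6.22).

The theorem is then reached by a sum rule, a derivative test for sharpness, and a further convexity argument for the gauge.

The purpose of this paper is to show that all of these can be dispensed with. Two observations suffice. First, the difficult implication, from the primal to the dual condition, becomes easy if one passes through exactness. Second, if the penalty parameters tend to the value (3) from below, whether or not it is finite, then a single limiting direction proves both exactness and the nontrivial half of the gauge formula.

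The devices involved are classical, and our contribution is this way of combining them. Normalizing a sequence of points that violate a growth inequality is the usual route to sufficient optimality conditions [9, 10, 19]. With parameters tending to infinity, it is a familiar proof of the lemma of Finsler [7] and Debreu [4] on quadratic forms. The stability of sharp minima under small linear perturbations is also well known; see [15] and, for a recent treatment, [6].

Section 2 contains the complete proof. Section 3 derives the results of [14] on the $\ell_p$ penalty functions, and Section 4 concludes.

We end this section with notation. For $M\subset\Re^n$, the positive hull, the polar cone and the gauge of $M$ are

$$\operatorname{pos}M:=\{\lambda u\mid \lambda\ge0,\ u\in M\},\qquad M^*:=\{v\mid\langle v,u\rangle\le0\ \ \forall u\in M\},$$

$$\gamma_M(v):=\inf\{\lambda\ge0\mid v\in\lambda M\}.$$

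The tangent cone $T_C(\bar x)$ consists of all $w$ such that $\bar x+t_kw_k\in C$ for some $t_k\downarrow0$ and $w_k\to w$. When $\phi(\bar x)=0$, the subderivative and the regular subdifferential of $\phi$ at $\bar x$ are

$$d\phi(\bar x)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{\phi(\bar x+tw')}{t},$$

$$\widehat\partial\phi(\bar x):=\{u\mid\phi(x)\ge\langle u,x-\bar x\rangle+o(\|x-\bar x\|)\},$$

and $\ker d\phi(\bar x)$ is the zero set of $d\phi(\bar x)$. Putting $x=\bar x+tw'$ in the last definition and dividing by $t$ gives

$$\langle u,w\rangle\le d\phi(\bar x)(w)\qquad\forall u\in\widehat\partial\phi(\bar x),\ \ \forall w\in\Re^n. \tag{4}$$

## 2 A Direct Proof of the Primal and Dual Characterizations

The following statement contains [14, Theorem 2.2]. It lists only the hypotheses that the proof uses.

**Theorem 2.1** *Let $f:\Re^n\to\Re$ be differentiable at $\bar x$, and let $\phi:\Re^n\to[0,+\infty]$ satisfy $\phi(\bar x)=0$. Then (a), (b) and (c) are equivalent:*

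(a) *$f+\mu\phi$ has a local sharp minimum at $\bar x$ for some $\mu>0$.*

(b) $-\nabla f(\bar x)\in\operatorname{int}(\operatorname{pos}\widehat\partial\phi(\bar x))$.

(c) *$\langle\nabla f(\bar x),w\rangle>0$ for all $w\in\ker d\phi(\bar x)\setminus\{0\}$.*

*When they hold,*

$$\mathrm{SPP}(f,\phi,\bar x)=\gamma_{\widehat\partial\phi(\bar x)}(-\nabla f(\bar x)). \tag{5}$$

**Proof.** We may assume that $\bar x=0$ and $f(0)=0$. Write $v:=-\nabla f(0)$, $M:=\widehat\partial\phi(0)$, $D:=d\phi(0)$ and $s:=\mathrm{SPP}(f,\phi,0)\in[0,+\infty]$. Thus $-f(x)=\langle v,x\rangle+o(\|x\|)$ and $D\ge0$.

*(a) implies (b) and $\gamma_M(v)\le s$.* Take any $\mu,\alpha>0$ such that $f(x)+\mu\phi(x)\ge\alpha\|x\|$ near $0$. For each $e$ with $\|e\|\le\alpha$,

$$\mu\phi(x)\ge\alpha\|x\|-f(x)\ge\langle v+e,x\rangle+o(\|x\|),$$

so $v+e\in\mu M$. This proves (b). The choice $e=0$ gives $\gamma_M(v)\le\mu$, and hence $\gamma_M(v)\le s$.

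*(b) implies (c).* Let $w\ne0$ and $D(w)=0$. For small $\varepsilon>0$ we have $v+\varepsilon w\in\operatorname{pos}M$, so $\langle v+\varepsilon w,w\rangle\le0$ by (4). Hence $\langle v,w\rangle<0$.

*(c) implies (a) and $s\le\gamma_M(v)$.* Both claims are clear if $s=0$. Otherwise choose $\mu_k\in(0,s)$ with $\mu_k\to s$. Since $0$ is not a local sharp minimum of $f+\mu_k\phi$, there is some $x_k$ with

$$0<t_k:=\|x_k\|\le 1/k\qquad\text{and}\qquad f(x_k)+\mu_k\phi(x_k)<t_k/k.$$

Along a subsequence, $x_k/t_k$ converges to a unit vector $w$, and

$$0\le\mu_k\frac{\phi(x_k)}{t_k}<\frac1k-\frac{f(x_k)}{t_k}\longrightarrow\langle v,w\rangle. \tag{6}$$

Thus $\langle v,w\rangle\ge0$, and (c) forces $D(w)>0$. Dividing (6) by $\mu_k$ and passing to the limit, we get

$$0<D(w)\le\frac{\langle v,w\rangle}{s}, \tag{7}$$

where the quotient is $0$ if $s=+\infty$. Therefore $s$ is finite, which is (a), and $0<D(w)<+\infty$. If $v\in\lambda M$ with $\lambda\ge0$, then (7) and (4) give

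$$sD(w)\le\langle v,w\rangle\le\lambda D(w),$$

so $s\le\lambda$. Hence $s\le\gamma_M(v)$. $\square$

**Remark 2.1** *Applied to linear objectives, Theorem 2.1 yields*

$$\operatorname{int}(\operatorname{pos}\widehat\partial\phi(\bar x))=\{v\mid\langle v,w\rangle<0\ \ \forall w\in\ker d\phi(\bar x)\setminus\{0\}\}.$$

*This identity is the main input to the proof in [14]. Here it is a consequence.*

**Remark 2.2** *Formula (5) can fail when (a)–(c) fail. For $n=1$, $\bar x=0$, $f\equiv0$ and $\phi(x)=\max\{x,0\}$, we have $\widehat\partial\phi(0)=[0,1]$, and the two sides of (5) are $+\infty$ and $0$. So the hypothesis $\widehat\partial\phi(\bar x)\ne\emptyset$ mentioned in the introduction of [14] is not enough by itself. The statement of [14, Theorem 2.2] has the correct hypothesis.*

## 3 Consequences for the $\ell_p$ Penalty Functions

We now recover [14, Theorems 3.1–3.4]. Besides Theorem 2.1, we need only Taylor's formula and textbook facts on convex sets and linear inequalities. In particular, the calculus of second subderivatives used in [14] is not required.

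In this section $\bar x\in C$ is fixed, $f$ is differentiable at $\bar x$, and all $g_i,h_j$ are twice continuously differentiable. An inequality that is inactive at $\bar x$ affects neither $C$ nor $S$ near $\bar x$, and its multiplier is zero. We delete such inequalities, so that **$I$ denotes the active index set** from now on.

Let $G:=(g_1,\dots,g_m,h_{m+1},\dots,h_{m+q})$, so that $G(\bar x)=0$, and let $A$ be the Jacobian of $G$ at $\bar x$. Put

$$\Lambda:=\Re^m_+\times\Re^q,\qquad P:=\{\lambda\in\Lambda\mid\|\lambda\|_\infty\le1\},$$

$$\theta(y):=\max_{\lambda\in P}\langle\lambda,y\rangle=\sum_{i\in I}\max\{y_i,0\}+\sum_{j\in J}|y_j|.$$

The function $\theta$ is sublinear and Lipschitz, and $S=\theta\circ G$. The linearized cone and the critical cone are

$$L_C(\bar x):=\{w\mid\theta(Aw)=0\},\qquad \mathcal V(\bar x):=\{w\in L_C(\bar x)\mid\langle\nabla f(\bar x),w\rangle\le0\}.$$

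For $0<p\le1$, write $K_p:=\ker dS^p(\bar x)$. By definition,

$$w\in K_p\iff S(\bar x+t_kw_k)=o(t_k^{1/p})\ \text{ for some } t_k\downarrow0,\ w_k\to w. \tag{8}$$

Taylor's formula gives

$$S(\bar x+x)=\theta(Ax)+O(\|x\|^2). \tag{9}$$

Hence $S(\bar x+t_kw_k)/t_k\to\theta(Aw)$ whenever $t_k\downarrow0$ and $w_k\to w$, and $S(\bar x+tw)=O(t^2)$ whenever $w\in L_C(\bar x)$. By (8), these two facts show that

$$K_p\subset L_C(\bar x)\ \text{ for } 0<p\le1,\qquad K_p=L_C(\bar x)\ \text{ for } \tfrac12<p\le1. \tag{10}$$

**Lemma 3.1** *If $0\le p<r\le1$ and $\mathrm{SPP}(f,S^r,\bar x)<+\infty$, then $\mathrm{SPP}(f,S^p,\bar x)=0$.*

**Proof.** Let $f+\mu S^r$ have a local sharp minimum at $\bar x$, and let $\varepsilon>0$. Since $S(x)\to0$ as $x\to\bar x$, we have $\varepsilon S^p\ge\mu S^r$ near $\bar x$, with equality at $\bar x$. So $f+\varepsilon S^p$ also has a local sharp minimum at $\bar x$. $\square$

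### 3.1 Criteria without Constraint Qualifications

#### 3.1.1 The case $\frac12<p\le1$

Let $\mathrm{KKT}(\bar x):=\{\lambda\in\Lambda\mid\nabla f(\bar x)+A^T\lambda=0\}$.

**Theorem 3.1** ([14, Theorem 3.1]) *For $\frac12<p\le1$, statements (a), (b) and (c) are equivalent:*

(a) *$\bar x$ is an exact local sharp minimum of the $\ell_p$ penalty function.*

(b) $\mathcal V(\bar x)=\{0\}$.

(c) *The rows of $A$ span $\Re^n$, and some $\lambda\in\mathrm{KKT}(\bar x)$ has $\lambda_i>0$ for all $i\in I$.*

*When they hold, $\mathrm{SPP}(f,S^p,\bar x)=0$ if $p<1$, and*

$$\mathrm{SPP}(f,S,\bar x)=\min\{\|\lambda\|_\infty\mid\lambda\in\mathrm{KKT}(\bar x)\}. \tag{11}$$

**Proof.** Theorem 2.1 and (10) show that (a) and (b) are equivalent. Since (b) does not involve $p$, Lemma 3.1 leaves only the case $p=1$ to be treated. By (9) and positive homogeneity,

$$\widehat\partial S(\bar x)=\{u\mid\langle u,w\rangle\le\theta(Aw)\ \ \forall w\}=A^TP.$$

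The second equality holds because $\theta(Aw)=\max_{u\in A^TP}\langle u,w\rangle$, and any point outside the compact convex set $A^TP$ can be strictly separated from it.

Assume (a). By Theorem 2.1, $-\nabla f(\bar x)\in\operatorname{int}(A^T\Lambda)$. Hence the rows of $A$ span $\Re^n$, and

$$-\nabla f(\bar x)-\varepsilon\sum_{i\in I}\nabla g_i(\bar x)\in A^T\Lambda$$

for some $\varepsilon>0$. This gives a multiplier with $\lambda_i\ge\varepsilon$ for all $i\in I$, so (c) holds. Moreover, for $\tau\ge0$ we have $-\nabla f(\bar x)\in\tau A^TP$ exactly when some $\lambda\in\mathrm{KKT}(\bar x)$ has $\|\lambda\|_\infty\le\tau$. Thus (5) becomes (11). The minimum is attained because $\mathrm{KKT}(\bar x)$ is nonempty and closed.

Assume (c), and let $w\in\mathcal V(\bar x)$. Then

$$0=\langle\nabla f(\bar x),w\rangle+\sum_{i\in I}\lambda_i\langle\nabla g_i(\bar x),w\rangle.$$

No term on the right is positive, so all of them vanish. Hence $Aw=0$, and $w=0$. This proves (b). $\square$

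#### 3.1.2 The case $p=\frac12$

Let $\mathrm{KKT}_0(\bar x):=\{\rho\in\Lambda\mid A^T\rho=0\}$, and let $Q(w)\in\Re^{m+q}$ have components $\langle w,\nabla^2G_l(\bar x)w\rangle$. We use the Farkas lemma in the following form (see [12, Chapter 2]). For $b\in\Re^{m+q}$, the system

$$(Az+b)_i\le0\ \ \forall i\in I,\qquad (Az+b)_j=0\ \ \forall j\in J$$

has a solution $z$ if and only if $\langle\rho,b\rangle\le0$ for all $\rho\in\mathrm{KKT}_0(\bar x)$.

**Proposition 3.1** ([14, Proposition 3.1]; see also [13])

$$K_{1/2}=\{w\in L_C(\bar x)\mid\langle\rho,Q(w)\rangle\le0\ \ \forall\rho\in\mathrm{KKT}_0(\bar x)\}.$$

**Proof.** Let $w\in K_{1/2}$, with $t_k$ and $w_k$ as in (8). Then $w\in L_C(\bar x)$ by (10). For $\rho\in\mathrm{KKT}_0(\bar x)$, the function $\langle\rho,G\rangle$ has zero value and zero gradient at $\bar x$. Therefore

$$\tfrac12t_k^2\langle\rho,Q(w)\rangle+o(t_k^2)=\langle\rho,G(\bar x+t_kw_k)\rangle\le\|\rho\|_\infty S(\bar x+t_kw_k)=o(t_k^2),$$

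which gives $\langle\rho,Q(w)\rangle\le0$.

Conversely, let $w$ belong to the set on the right. The Farkas lemma provides $z$ with $\theta(Az+Q(w))=0$. We also have $\theta(Aw)=0$ and

$$G(\bar x+tw+\tfrac12t^2z)=tAw+\tfrac12t^2\big(Az+Q(w)\big)+o(t^2).$$

The sublinearity of $\theta$ now gives $S(\bar x+t(w+\frac12tz))=o(t^2)$ as $t\downarrow0$. By (8), $w\in K_{1/2}$. $\square$

Let $\mathcal B$ be a basis of the subspace $\{\rho\in\mathrm{KKT}_0(\bar x)\mid\rho_i=0\ \forall i\in I\}$. Let $\mathcal A$ be a finite subset of $\mathrm{KKT}_0(\bar x)$ such that $\mathcal A\cup\mathcal B\cup(-\mathcal B)$ generates $\mathrm{KKT}_0(\bar x)$ as a convex cone. Such a set exists because the cone is polyhedral.

**Theorem 3.2** ([14, Theorem 3.2]) *Statements (a), (b) and (c) are equivalent:*

(a) *$\bar x$ is an exact local sharp minimum of the $\ell_{1/2}$ penalty function.*

(b) *Only $w=0$ solves the finite system*

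$$w\in\mathcal V(\bar x),\qquad\langle\rho,Q(w)\rangle\le0\ \ \forall\rho\in\mathcal A,\qquad\langle\rho,Q(w)\rangle=0\ \ \forall\rho\in\mathcal B.$$

(c) *$\sup\{\langle\rho,Q(w)\rangle\mid\rho\in\mathrm{KKT}_0(\bar x)\}=+\infty$ for all $w\in\mathcal V(\bar x)\setminus\{0\}$.*

**Proof.** By Theorem 2.1 and Proposition 3.1, (a) fails exactly when the linear function $\langle\cdot,Q(w)\rangle$ is nonpositive on $\mathrm{KKT}_0(\bar x)$ for some nonzero $w\in\mathcal V(\bar x)$. Nonpositivity can be tested on the generators, which gives the equivalence with (b). The supremum of a linear function over this cone is $0$ or $+\infty$, which gives the equivalence with (c). $\square$

### 3.2 Criteria with Constraint Qualifications

Consider the condition $T_C(\bar x)^*=K_r^*$. For $r=1$ it is, by (10), the Guignard constraint qualification [8], whose role for sharp minima is examined further in [18]. For $r=\frac12$ it is the generalized Guignard constraint qualification of [14]. The next result therefore covers both [14, Theorem 3.3] and [14, Theorem 3.4].

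**Theorem 3.3** *Let $0<r\le1$ and $0\le p\le r$, and assume that $T_C(\bar x)^*=K_r^*$. Then (a) and (b) are equivalent:*

(a) *(NLP) has a local sharp minimum at $\bar x$.*

(b) *$\bar x$ is an exact local sharp minimum of the $\ell_p$ penalty function.*

*When they hold, $\mathrm{SPP}(f,S^p,\bar x)=0$ if $p<r$, and (11) is valid if $r=1$.*

**Proof.** Since $S^p$ vanishes on $C$, (b) implies (a). Assume (a), with growth constant $\alpha$. Passing to the limit along the sequences that define $T_C(\bar x)$, we obtain $\langle\nabla f(\bar x),w\rangle\ge\alpha\|w\|$ for all $w\in T_C(\bar x)$. Hence

$$e-\nabla f(\bar x)\in T_C(\bar x)^*=K_r^*\qquad\text{whenever }\|e\|\le\alpha.$$

For $w\in K_r\setminus\{0\}$, the choice $e=\alpha w/\|w\|$ gives $\langle\nabla f(\bar x),w\rangle\ge\alpha\|w\|>0$. By Theorem 2.1, (b) holds for $p=r$. Lemma 3.1 gives the assertions for $p<r$, and Theorem 3.1 gives (11) when $r=1$. $\square$

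## 4 Conclusions

We proved the Meng–Yang theorem, including its formula for the smallest penalty parameter, by a cycle of three implications. Two of them follow at once from the definitions. The third uses the compactness of the unit sphere once, and the resulting inequality (7) both shows that the smallest parameter is finite and bounds it by the gauge. Convex analysis is needed only in the applications, where the conditions are translated into multipliers for twice continuously differentiable constraints.
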